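# Minimax rates and hard thresholding over weighted Besov balls: an elementary proof for $\pi\ge p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded function $f$ is to be estimated under $L^p$ risk from $dY_t=(f/v)(t)\,dt+n^{-1/2}dW_t$, where $v$ is known and $\int_0^1v^{-2}=1$. Under a Muckenhoupt condition, Chesneau found the minimax rate over weighted Besov balls with integrability index $\pi\ge p>1$ and large enough smoothness $s$. He also showed that hard thresholding in a warped wavelet basis attains this rate up to a logarithm. We give short proofs of both theorems, without maxisets, unconditional bases or wavelet characterizations of weighted spaces. The proofs cover every $0<s<N$, where $N$ is the order of the differences defining the ball. The Muckenhoupt condition is used once for thresholding, and turns out to be unnecessary for the minimax rate.

**Keywords:** minimax rate, Gaussian white noise, weighted Besov balls, Steklov means, warped wavelets, hard thresholding.

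## 1 Introduction

Suppose that the data form a process $Y$ with

$$dY_t=\frac{f(t)}{v(t)}\,dt+\frac1{\sqrt n}\,dW_t,\qquad t\in[0,1].\tag{1}$$

Here $W$ is a standard Brownian motion, $f$ is bounded and unknown, and $v$ is a known real function with $1/v\in L^2([0,1])$. The risk of an estimator $\hat f$ is $\mathbb E_f\|\hat f-f\|_p^p$.

For constant $v$ the problem is classical; see Tsybakov (2004). For inhomogeneous $v$, Chesneau (2007) works with Besov balls $B^G_{s,\pi,r}(L)$ warped by $G(t)=\int_0^tv^{-2}$, following Kerkyacharian and Picard (2004). His main result has two parts. Both assume that $G(1)=1$, $\pi\ge p>1$, $0<s<N$, and that $w=v^2\circ G^{-1}$ is a Muckenhoupt $A_p$ weight. Put

$$\alpha=\frac{s}{2s+1}.$$

- The minimax risk is of order $n^{-\alpha p}$, provided $s$ exceeds an index $q(w)$ of the weight (his Theorem 4.1).
- Hard thresholding has risk $O((\ln n/n)^{\alpha p})$ (his Theorem 5.1).

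All references to his statements and proofs are to the preliminary version listed in the bibliography. There, the first proof imports direct and inverse wavelet characterizations of weighted Besov spaces. The second also needs unconditionality of the warped basis, Temlyakov's property, the maxiset theorem of Kerkyacharian and Picard (2000), and an embedding into a weak Besov space. Temlyakov's property is also assumed in later work on warped wavelets by Kulik and Raimondo (2009).

We prove both parts without these tools. After warping, the noise is homogeneous and the loss is an integral against a *probability* measure. The stochastic error and the lower bound can therefore be treated one point at a time, and the weight plays no role in either. The bias is handled by a single Steklov mean, which provides both the linear estimator and the bound on wavelet coefficients. Apart from elementary analysis, we use only Girsanov's formula and the existence of wavelets on the interval.

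For the minimax rate, this removes the assumptions $w\in A_p$ and $s>q(w)$, allows $p=1$, and gives constants independent of $v$. It also recovers Chesneau's rate over usual Besov balls for $\pi\ge p$, assuming $v\in L^{\max(p,2)}$. We do not revisit his results on the sparse zone, his counterexample, his second model, or the description of the maxiset itself.

The individual devices are known:

- Steklov means and their use in local polynomial approximation are standard; see Johnen and Scherer (1977) and DeVore and Lorentz (1993).
- Kernels whose bias is an average of finite differences appear in Kerkyacharian, Lepski and Picard (2001), and warped kernels in Chagny (2015).
- The lower bound is the argument of Assouad (1983), applied before integrating the loss.
- Treating thresholding level by level is familiar without weights; see Donoho, Johnstone, Kerkyacharian and Picard (1996) and Delyon and Juditsky (1996).
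- Lin and Wang (2026) also use the $A_p$ inequality one scale at a time, for band-limited wavelet approximation.

Our contribution is to show that these devices suffice for the weighted problem.

Section 2 contains the definitions and the Steklov mean. Section 3 establishes the minimax rate and Section 4 the thresholding bound. Section 5 deals with usual Besov balls. Two scalar lemmas are proved in the Appendix.

## 2 Weights, wavelets and function spaces

Throughout, functions are Borel, $N\ge1$ is an integer, and

$$1\le p<\infty,\qquad p\le\pi\le\infty,\qquad 1\le r\le\infty,\qquad 0<s<N,\qquad L>0.\tag{2}$$

The positive constants $c,C$ may vary, but do not depend on $n$, on $f$, or on any scale or location. Until Section 5 we assume $G(1)=1$.

### 2.1 The weight

The map $G$ is an absolutely continuous increasing bijection of $[0,1]$. Set

$$F=f\circ G^{-1},\qquad w=v^2\circ G^{-1},\qquad \mu(dx)=w(x)\,dx.$$

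The substitution $x=G(t)$ gives $\int g\,d\mu=\int_0^1g(G(t))\,dt$, so $\mu$ is a probability measure. It also shows that, for $g\in L^2([0,1])$,

$$Z(g):=\int_0^1\frac{g(G(t))}{v(t)}\,dY_t\ \sim\ \mathcal N\Big(\int_0^1gF\,dx,\ \frac{\|g\|_2^2}{n}\Big).\tag{3}$$

Write $\|\cdot\|_{p,\mu}$ for the norm of $L^p(\mu)$. For a random function $X$, let $\|X\|_*=(\mathbb E_f\|X\|_{p,\mu}^p)^{1/p}$. The risk of $\hat f=\hat F\circ G$ is then $\|\hat F-F\|_*^p$. Since $\mu$ has mass one,

$$\|X\|_*\le\sup_x\big(\mathbb E_f|X(x)|^p\big)^{1/p}.\tag{4}$$

**Definition 2.1.** For $p>1$, we write $w\in A_p$ if there is a constant $C$ such that, for all intervals $I\subset[0,1]$ and all $g\ge0$,

$$\mu(I)\Big(\frac1{|I|}\int_Ig\,dx\Big)^p\le C\int_Ig^p\,d\mu.\tag{5}$$

This is the form of the definition that Chesneau uses.

### 2.2 Wavelet bases

Let $(\psi_{j,k})_{j\ge\tau-1,\,k}$ be the orthonormal wavelet basis of $L^2([0,1])$ with $N$ vanishing moments constructed by Cohen, Daubechies and Vial (1993). Level $\tau-1$ consists of the scaling functions. The warped basis is $(\psi_{j,k}\circ G)$.

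We need two features of the construction. For $j\ge\tau$, each $\psi_{j,k}$ is orthogonal to the polynomials of degree less than $N$. Also, for some constant $A$, there are intervals $I_{j,k}\subset[0,1]$ of length $\min(1,A2^{-j})$ such that

$$|\psi_{j,k}|\le C2^{j/2}\mathbf 1_{I_{j,k}},\qquad\sum_k\mathbf 1_{I_{j,k}}\le C.\tag{6}$$

### 2.3 Function spaces and Steklov means

When $x$ and $x+Nh$ lie in $[0,1]$, put

$$\Delta_hF(x)=\sum_{i=0}^N(-1)^i\binom NiF(x+ih),$$

and put $\Delta_hF(x)=0$ otherwise. Let $\rho(t)=\sup_{|h|\le t}\|\Delta_hF\|_{\pi,\mu}$.

**Definition 2.2.** The weighted Besov ball $B^G_{s,\pi,r}(L)$ consists of the bounded $f$ for which $t^{-s}\rho(t)$ has norm at most $L$ in $L^r((0,1),dt/t)$.

This is Chesneau's ball, written in the variable $x=G(t)$. For $f$ in the ball and $t\le1/2$, we have $y^{-s}\rho(y)\ge(2t)^{-s}\rho(t)$ on $[t,2t]$, an interval of $dy/y$-measure $\ln2$. Hence $\rho(t)\le2^{s+1}Lt^s$. As $\pi\ge p$, it follows that

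$$\|\Delta_hF\|_{p,\mu}\le C|h|^s,\qquad|h|\le1/2.\tag{7}$$

Let $b$ be the density of a sum of $N$ independent uniform variables on $[0,1]$. It is bounded by $1$ and supported in $[0,N]$. Extend $F$ by zero outside $[0,1]$ and define

$$M_hF(x)=\int F(x+hy)\,b(y)\,dy,\qquad S_hF=\sum_{i=1}^N(-1)^{i+1}\binom NiM_{ih}F.$$

For $0<\delta\le\delta_*:=1/(3N^2)$, set

$$D_\delta=\sum_{h=\pm\delta}\Big(\int|\Delta_{yh}F|\,b(y)\,dy+\sum_{i=1}^N|\Delta_{ih}F|\Big).$$

For $f$ in the ball, (7) and Minkowski's inequality give

$$\|D_\delta\|_{p,\mu}\le C\delta^s.\tag{8}$$

**Lemma 2.1.** *Let $h=\pm\delta$. The function $S_hF$ has a Lipschitz derivative of order $N-1$. On the set of $x\in[0,1]$ with $x+N^2h\in[0,1]$, we have, almost everywhere,*

$$|F-S_hF|\le D_\delta,\qquad|(S_hF)^{(N)}|\le2^N\delta^{-N}D_\delta.$$

*Proof.* On this set $F-S_hF=\int\Delta_{yh}F\,b(y)\,dy$, which gives the first bound. The operator $M_h$ is the $N$-th iterate of $g\mapsto\int_0^1g(\cdot+hy)\,dy$. This map sends a bounded $g$ to a Lipschitz function with derivative $(g(\cdot+h)-g)/h$. The regularity follows, and $(M_{ih}F)^{(N)}=(-ih)^{-N}\Delta_{ih}F$ almost everywhere on the set. Summing over $i$ gives the second bound. ∎

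## 3 The minimax rate over weighted Besov balls

**Theorem 3.1.** *Assume (2) and $\int_0^1v^{-2}=1$. There are $c,C>0$, independent of $v$, such that for all $n\ge1$,*

$$c\,n^{-\alpha p}\le\inf_{\hat f}\sup_{f\in B^G_{s,\pi,r}(L)}\mathbb E_f\|\hat f-f\|_p^p\le C\,n^{-\alpha p}.$$

### 3.1 Proof of Theorem 3.1: upper bound

Take $\delta=\delta_*n^{-1/(2s+1)}$. Let $h(x)=\delta$ for $x\le1/2$ and $h(x)=-\delta$ otherwise, so that $x+N^2h(x)\in[0,1]$. Then $S_{h(x)}F(x)=\int_0^1K_xF$, where

$$K_x(u)=\sum_{i=1}^N(-1)^{i+1}\binom Ni\frac1{i\delta}\,b\Big(\frac{u-x}{ih(x)}\Big),\qquad\|K_x\|_2\le2^N\delta^{-1/2}.$$

Let $\hat F(x)=Z(K_x)$, in a jointly measurable version. By (3) and Lemma 2.1, $\hat F(x)$ is Gaussian, with bias at most $D_\delta(x)$ and variance at most $4^N/(n\delta)$. Applying (8) to the bias and (4) to the centered part, we get

$$\|\hat F-F\|_*\le C\delta^s+C(n\delta)^{-1/2}\le Cn^{-\alpha}.\qquad∎$$

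### 3.2 Proof of Theorem 3.1: lower bound

We use the usual two-point inequality, proved in the Appendix.

**Lemma 3.1.** *Let $f,f'$ be bounded and $d^2=n\|(f-f')/v\|_2^2$. For every real statistic $T$ and all real $\theta,\theta'$,*

$$\mathbb E_f|T-\theta|^p+\mathbb E_{f'}|T-\theta'|^p\ge e^{-d^2/2}\,\Big|\frac{\theta-\theta'}2\Big|^p.$$

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[0,1]$ and is supported in $(-1,2)$. Let $m=\lceil n^{1/(2s+1)}\rceil$ and $a=c_0m^{-s}$, with $0<c_0\le1$. For $\varepsilon\in\{-1,1\}^m$, set

$$F_\varepsilon(x)=a\sum_{k=0}^{m-1}\varepsilon_k\,\varphi(mx-k),\qquad f_\varepsilon=F_\varepsilon\circ G.$$

At most three terms are nonzero at any point. Therefore

$$|\Delta_hF_\varepsilon|\le\min\big(2^N\|F_\varepsilon\|_\infty,\ |h|^N\|F_\varepsilon^{(N)}\|_\infty\big)\le Ca\min(1,|mh|^N).$$

Since $\mu$ is a probability measure, the norm in Definition 2.2 is at most

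$$Cam^s\,\big\|y^{-s}\min(1,y^N)\big\|_{L^r((0,\infty),dy/y)}.$$

The last factor is finite because $0<s<N$. So all the $f_\varepsilon$ belong to the ball for a small $c_0$ that does not depend on $v$.

Now fix an estimator $\hat f=\hat F\circ G$ and a point $x\in[k/m,(k+1)/m]$. Reversing the sign $\varepsilon_k$ moves $F_\varepsilon(x)$ by exactly $2a$. For the two hypotheses so paired,

$$d^2=4na^2\int_0^1\varphi(mu-k)^2\,du\le12\,na^2/m\le12.$$

Apply Lemma 3.1 to each pair and average:

$$2^{-m}\sum_\varepsilon\mathbb E_{f_\varepsilon}|\hat F(x)-F_\varepsilon(x)|^p\ge\tfrac12e^{-6}a^p.\tag{9}$$

This holds at every $x\in[0,1]$. Integrating against $\mu$, we find that the average risk over the $f_\varepsilon$ is at least $\frac12e^{-6}a^p\ge cn^{-\alpha p}$. ∎

**Remark 3.1.** The bumps overlap on purpose. Every point lies on the plateau of one of them, so it does not matter where $\mu$ puts its mass.

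**Example 3.1.** Let $v(t)=(\sigma+1)^{-1/2}t^{-\sigma/2}$. Then $w$ is proportional to $x^{-\sigma/(\sigma+1)}$, which belongs to $A_p$ only for $\sigma>1/p-1$. Theorem 3.1 applies to every $\sigma>-1$.

## 4 Hard thresholding in the warped basis

Put $\beta_{j,k}=\int_0^1F\psi_{j,k}\,dx$ and $\hat\beta_{j,k}=Z(\psi_{j,k})$. Chesneau's estimator is $\tilde f=\tilde F\circ G$, where

$$\tilde F=\sum_{j=\tau-1}^{j_*}\sum_k\hat\beta_{j,k}\mathbf 1_{\{|\hat\beta_{j,k}|\ge\lambda\}}\psi_{j,k},\qquad\lambda=\kappa\sqrt{\frac{\ln n}n},\qquad2^{j_*}\le\frac n{\ln n}<2^{j_*+1}.$$

**Theorem 4.1.** *Assume (2), $p>1$, $\int_0^1v^{-2}=1$ and $w\in A_p$. Fix $\kappa\ge\sqrt{8p}$. Then, for all sufficiently large $n$,*

$$\sup_{f\in B^G_{s,\pi,r}(L)}\mathbb E_f\|\tilde f-f\|_p^p\le C\Big(\frac{\ln n}n\Big)^{\alpha p}.$$

Fix $j_0\ge\tau$ with $A2^{-j_0}\le\delta_*$. The next lemma is the only step of the proof that involves $A_p$.

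**Lemma 4.1.** *If $w\in A_p$, $f\in B^G_{s,\pi,r}(L)$ and $j\ge j_0$, then*

$$\Big\|\sum_k|\beta_{j,k}\psi_{j,k}|\Big\|_{p,\mu}\le C2^{-js}.$$

*Proof.* Let $I=I_{j,k}$ and $\delta=|I|=A2^{-j}\le\delta_*$. On one side of $I$, the rest of $[0,1]$ has length at least $1/3\ge N^2\delta$. So Lemma 2.1 applies throughout $I$ for one of the choices $h=\pm\delta$.

Let $Q$ be the Taylor polynomial of order $N-1$ of $S_hF$ at an endpoint of $I$. Taylor's formula with integral remainder gives

$$\int_I|F-Q|\le\int_I|F-S_hF|+\delta^N\int_I|(S_hF)^{(N)}|\le C\int_ID_\delta.\tag{10}$$

Since $\beta_{j,k}=\int(F-Q)\psi_{j,k}$, (6) yields $|\beta_{j,k}\psi_{j,k}|\le C\,\mathbf 1_I\,|I|^{-1}\int_ID_\delta$. The intervals have bounded overlap, so by (5) and (8),

$$\Big\|\sum_k|\beta_{j,k}\psi_{j,k}|\Big\|_{p,\mu}^p\le C\sum_k\mu(I_{j,k})\Big(\frac1{|I_{j,k}|}\int_{I_{j,k}}D_\delta\,dx\Big)^p\le C\sum_k\int_{I_{j,k}}D_\delta^p\,d\mu\le C\delta^{sp}.\qquad∎$$

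We also need the following scalar bounds, proved in the Appendix.

**Lemma 4.2.** *For real $\beta$ and $z$, let $e=(\beta+z)\mathbf 1_{\{|\beta+z|\ge\lambda\}}-\beta$ and $\bar z=|z|\mathbf 1_{\{|z|>\lambda/2\}}$. Then*

$$|e|\le\lambda+|z|\qquad\text{and}\qquad|e|\le|\beta|+\bar z.$$

*If $z\sim\mathcal N(0,1/n)$ and $\kappa^2\ge8p$, then $(\mathbb E\bar z^p)^{1/p}\le C/n$.*

*Proof of Theorem 4.1.* By (3), $z_{j,k}=\hat\beta_{j,k}-\beta_{j,k}$ has law $\mathcal N(0,1/n)$. Define $J$ by

$$2^J\le(n/\ln n)^{1/(2s+1)}<2^{J+1}.$$

For large $n$ we have $j_0\le J\le j_*$.

The wavelet series of $F$ converges in $L^2$, so a subsequence of its partial sums converges almost everywhere, and hence $\mu$-almost everywhere. Use the first bound of Lemma 4.2 for $j\le J$ and the second for $J<j\le j_*$. This gives, $\mu$-almost everywhere,

$$|\tilde F-F|\le\sum_{j\le J}\sum_k(\lambda+|z_{j,k}|)|\psi_{j,k}|+\sum_{J<j\le j_*}\sum_k\bar z_{j,k}|\psi_{j,k}|+\sum_{j>J}\sum_k|\beta_{j,k}\psi_{j,k}|.$$

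By (6), $\sum_k|\psi_{j,k}(x)|\le C2^{j/2}$. We bound the first two sums by applying Minkowski's inequality at a fixed $x$ and then (4). We bound the third by Lemma 4.1. Summing the three geometric series,

$$\|\tilde F-F\|_*\le C\big(2^{J/2}\lambda+2^{j_*/2}n^{-1}+2^{-Js}\big).$$

The first and last terms are of order $(\ln n/n)^\alpha$, and the middle one is at most $n^{-1/2}$. ∎

**Remark 4.1.** Some restriction on $n$ is unavoidable: if $j_*<\tau-1$, then $\tilde f=0$, while the ball contains all constants. The bound does hold for every $n\ge3$ with $j_*\ge\tau-1$.

To see this, apply (10) on a fixed chain of overlapping intervals of length $\delta_*$ covering $[0,1]$. By (5) and (8), $\int_0^1D_{\delta_*}\le C$. Consecutive polynomials are thus at bounded $L^1$ distance on the overlap, and hence on $[0,1]$, by equivalence of norms in finite dimension. So $\|F-Q\|_1\le C$ for a single $Q$, and Lemma 4.1 extends to the finitely many levels $\tau\le j<j_0$. Now replace $J$ by $\max(J,\tau-1)$.

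## 5 Usual Besov balls

Let $B_{s,\pi,r}(L)$ be the ball of Definition 2.2 with $F=f$ and with Lebesgue measure in place of $\mu$. Section 3 adapts to give Chesneau's Theorem 3.1, with his assumption $v\in L^{\max(\pi,2)}$ weakened.

**Theorem 5.1.** *Assume (2), $1/v\in L^2$ and $v\in L^q$, where $q=\max(p,2)$. Then the minimax risk over $B_{s,\pi,r}(L)$ is of order $n^{-\alpha p}$.*

*Proof.* For the upper bound, take $\hat f(x)=\int_0^1K_x(t)v(t)\,dY_t$. As in Section 3.1, the bias has $L^p$ norm at most $C\delta^s$. The variance at $x$ is at most $C(n\delta)^{-1}V(x)$, where $V(x)$ is the average of $v^2\mathbf 1_{[0,1]}$ over $[x-N^2\delta,x+N^2\delta]$. Averaging is a contraction of $L^{q/2}$, so $\|V^{1/2}\|_p\le\|V\|_{q/2}^{1/2}\le\|v\|_q$. The risk is therefore at most $C(\delta^s+(n\delta)^{-1/2})^p\le Cn^{-\alpha p}$.

For the lower bound, take $f_\varepsilon=F_\varepsilon$ in Section 3.2. Reversing $\varepsilon_k$ now gives $d_k^2=4na^2\int_0^1\varphi(mt-k)^2v(t)^{-2}dt$, and $m^{-1}\sum_kd_k^2\le12\|1/v\|_2^2$. On the $k$-th cell, (9) holds with $e^{-d_k^2/2}$ in place of $e^{-6}$. By integration and Jensen's inequality, the average risk is at least $\frac12a^p\exp(-6\|1/v\|_2^2)$. ∎

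## 6 Appendix: proofs of the scalar lemmas

*Proof of Lemma 3.1.* Girsanov's formula states that $d\mathbb P_{f'}/d\mathbb P_f=\exp(\xi d-d^2/2)$, where $\xi$ is standard normal under $\mathbb P_f$. On $\{\xi\ge0\}$ this ratio is at least $e^{-d^2/2}$. The sum of the two risks is therefore at least

$$e^{-d^2/2}\,\mathbb E_f\big[(|T-\theta|^p+|T-\theta'|^p)\mathbf 1_{\{\xi\ge0\}}\big].$$

By convexity, $|T-\theta|^p+|T-\theta'|^p\ge2|(\theta-\theta')/2|^p$. Finally, $\mathbb P_f(\xi\ge0)=1/2$. ∎

*Proof of Lemma 4.2.* Thresholding moves $\beta+z$ by at most $\lambda$, which gives the first bound.

If $|\beta+z|<\lambda$, then $|e|=|\beta|$. Otherwise $|e|=|z|$, and either $|z|>\lambda/2$ or $|z|\le\lambda/2\le|\beta|$. This gives the second bound.

Write $z=\xi/\sqrt n$ with $\xi$ standard normal. Then

$$\mathbf 1_{\{|z|>\lambda/2\}}\le e^{\xi^2/4}n^{-\kappa^2/16}\le e^{\xi^2/4}n^{-p/2},$$

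so $\mathbb E\bar z^p\le n^{-p}\,\mathbb E(|\xi|^pe^{\xi^2/4})=Cn^{-p}$. ∎
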